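# Outperforming the Centralized LASSO via Inexact Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with data split among the nodes of a graph, and the estimator obtained by adding a quadratic disagreement penalty to the local LASSO objectives. Existing theory bounds its error by the centralized LASSO bound plus a nonnegative "cost of decentralization". We ask for the sign of the actual cost and show that it can be negative, although all agents sample from the same model. First, for isotropic Gaussian designs in the proportional regime, we compute each agent's limiting risk and prove that exact consensus is never optimal. On every connected graph and for every nonzero signal distribution, some finite penalty makes every agent strictly more accurate than the optimally tuned centralized LASSO. Second, for designs with clusters of correlated features, the gain can be polynomial in the total sample size $N$. The penalized estimator attains the minimax rate even with one sample per agent, and its squared error is $\tilde{\mathcal O}(N^{-1})$ on instances where the centralized LASSO incurs $\tilde\Omega(N^{-3/4})$ under every tuning.

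## 1 Introduction

Consider $m\ge2$ agents placed on the nodes of an undirected graph. Agent $i$ observes
$$y_i=X_i\theta^*+w_i,\qquad X_i\in\mathbb R^{n\times d},\tag{1}$$
so the network holds $N=mn$ samples. Write $f_i(\theta)=\|y_i-X_i\theta\|^2/(2n)$. With pooled data one could compute the centralized LASSO
$$\hat\theta^{\rm L}_\lambda\in\arg\min_{\theta\in\mathbb R^d}\ \frac1m\sum_{i=1}^m f_i(\theta)+\lambda\|\theta\|_1 .\tag{2}$$
Ji, Scutari, Sun and Honnappa (2023a) analyze a relaxation in which each agent keeps its own copy of the parameter:
$$(\hat\theta_1,\dots,\hat\theta_m)\in\arg\min_{\boldsymbol\theta\in\mathbb R^{md}}\ \sum_{i=1}^m\big(f_i(\theta_i)+\lambda\|\theta_i\|_1\big)+\frac1{2\gamma}\boldsymbol\theta^\top(L\otimes I_d)\boldsymbol\theta .\tag{3}$$
Here $L=I-W$ for a gossip matrix $W$. We read $\gamma=0$ as imposing $\theta_1=\dots=\theta_m$, which gives back (2).

For $\gamma>0$, problem (3) is solved by proximal distributed gradient descent (DGD):
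$$\theta_i^{t+1}={\rm st}\Big(\theta_i^t-\frac\beta\gamma\sum_l L_{il}\theta_l^t-\beta\nabla f_i(\theta_i^t),\ \beta\lambda\Big),\tag{4}$$
where ${\rm st}(x,\vartheta)={\rm sign}(x)(|x|-\vartheta)_+$ acts entrywise. The iterates converge to a solution when $\beta(\max_i\|X_i\|^2/n+2/\gamma)<2$ (Combettes and Wajs, 2005).

### 1.1 Challenges and open problems

The error bound of Ji et al. (2023a) for (3) is the usual bound for (2) plus a term that increases with $\gamma$, which they call the cost of decentralization. This suggests that $\gamma=0$ is the statistically best choice and that $\gamma>0$ is accepted only for speed. The suggestion is plausible: the agents share one parameter, so personalization offers nothing.

Upper bounds cannot rank two estimators, however. We ask two questions. **(i)** Is exact consensus optimal within the family (3)? **(ii)** If not, can disagreement improve the *rate* of estimation? The first requires exact risks. The second requires an analysis of (3) with $\lambda$ far below the usual level $\|\mathbf X^\top\mathbf w\|_\infty/N$, together with a lower bound for (2) along its whole regularization path.

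### 1.2 Major contributions

**1) Exact consensus is never optimal for isotropic designs.** We characterize the limiting risk of each agent for all $(\gamma,\lambda)$ and all connected graphs (Theorem 1). We then expand it at $\gamma=0$ and prove that the first-order term is strictly negative for every agent (Theorem 2). Hence (3) strictly improves on the optimally tuned LASSO (Corollary 3).

**2) The gain can be polynomial.** For clustered designs and well-connected graphs, (3) has error $\mathcal O(\sigma^2s\log d/N)$ however strong the within-cluster correlation is (Theorem 4). The centralized LASSO misses this rate even with oracle tuning (Theorem 5), by a factor that reaches $N^{1/4}$ up to logarithms (Corollary 6).

Both results have the same cause. If the copies of a coefficient are $x+D_1,\dots,x+D_m$, the network pays $\frac\lambda m\sum_i|x+D_i|$ in place of $\lambda|x|$. Consensus errors therefore round off the corner of the $\ell_1$ norm.

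### 1.3 Related works

**Sparse regression over networks:** After Ji et al. (2023a), faster methods were analyzed by Maros and Scutari (2022), Maros et al. (2022) and Ji et al. (2023b). All aim to match the statistical precision of the centralized LASSO. I know of no earlier proof that (3) can surpass it.

**Statistical effect of consensus errors:** The closest exact analysis is that of Schnoor et al. (2026), for Laplacian-coupled least-squares classifiers with no $\ell_1$ term. For homogeneous agents they find that exact consensus *is* optimal. Versini et al. (2026) expand the bias of smooth DGD to first order. Zhu et al. (2023) and Wang and Johansson (2026) argue that disagreement regularizes stochastic training toward flat minima.

**Exact asymptotics:** The case $\gamma=0$ of Theorem 1 is due to Bayati and Montanari (2012), and its optimal tuning is studied by Mousavi et al. (2018). The proof of Theorem 1 adapts the local-stability argument of Miolane and Montanari (2021). It uses the multi-matrix form (Dhifallah and Lu, 2021; Akhtiamov et al., 2024) of the Gaussian min-max theorem of Thrampoulidis et al. (2015).

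**Improving on the LASSO:** Theorem 2 is similar in spirit to the existence theorem for ridge regression of Hoerl and Kennard (1970). Rounding the $\ell_1$ corner by design is the idea of the lava estimator (Chernozhukov et al., 2017). Spreading weight over correlated features is the purpose of the elastic net (Zou and Hastie, 2005). Pathak and Ma (2024) showed that the oracle-tuned LASSO is polynomially suboptimal on certain fixed designs. Theorem 5 is a bound of that kind for a Gaussian design on which (3) is optimal.

### 1.4 Notation and paper organization

Sec. 2 states the models, Sec. 3 treats isotropic designs, and Sec. 4 treats clustered designs. The proofs are in the appendix.

**Notation:** $\mathbf X\in\mathbb R^{N\times d}$ and $\mathbf w\in\mathbb R^N$ stack the local designs and noises. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $L^\dagger$ is the pseudoinverse of $L$. For $v\in\mathbb R^m$, we write $\bar v$ for its average, $v_\perp=v-\bar v\mathbf 1$, $|v|_1=\|v\|_1/m$ and $|v|_2=\|v\|/\sqrt m$.

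## 2 Setup and Background

### 2.1 Problem setting

Throughout, the rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\mathbf w\sim\mathcal N(0,\sigma^2I_N)$ is independent of $\mathbf X$, with $\sigma>0$. We use two instances of this model.

**Assumption 1 (Isotropic design).** $\Sigma=I_d$. The quantities $m,W,\sigma,\gamma$ are fixed, while $n,d\to\infty$ with $d/n\to\kappa^2\in(0,\infty)$. The entries of $\sqrt d\,\theta^*$ are i.i.d. copies of a variable $\Theta$ with $0<\mathbb E\Theta^2<\infty$, independent of $(\mathbf X,\mathbf w)$. Finally, $\lambda=\mu/\sqrt d$ for a fixed $\mu>0$.

Sparse signals correspond to an atom of $\Theta$ at zero. We put $\kappa_0=\kappa/\sqrt m$, so that $d/N\to\kappa_0^2$.

**Assumption 2 (Clustered design).** The $d=kB\ge N$ features form clusters $\mathcal C_1,\dots,\mathcal C_k$ of size $B$. Column $j\in\mathcal C_b$ of $\mathbf X$ equals $Z_j+\sqrt\zeta F_b$, where $\zeta\ge1$ and all $Z_j,F_b$ are independent $\mathcal N(0,I_N)$. The support $\mathcal S$ of $\theta^*$ has size $s$, with $1\le s\le k$.

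In this model $\lambda_{\min}(\Sigma)=1$, $\lambda_{\max}(\Sigma)=1+\zeta B$, and every feature has variance $1+\zeta$.

### 2.2 Network setting

The following is assumed in all statements.

**Assumption 3.** The graph is connected. The matrix $W$ is symmetric and stochastic, with $W_{il}>0$ exactly when $i=l$ or $\{i,l\}$ is an edge.

Then $\rho=\|W-\mathbf 1\mathbf 1^\top/m\|<1$, the kernel of $L$ is $\mathbb R\mathbf 1$, and the other eigenvalues of $L$ lie in $[1-\rho,2]$.

## 3 Solution Analysis for Isotropic Designs

### 3.1 The exact risk of each agent

For $x\in\mathbb R^m$ let $p(x)=x^\top Lx/(2\gamma)+\mu\|x\|_1$. When $\gamma=0$, the first term is replaced by the constraint $x\in\mathbb R\mathbf 1$. For $a\in[0,\infty)^m$, define the graph denoiser
$$\eta(Y;a)=\arg\min_{x\in\mathbb R^m}\ \sum_i\frac{a_i}2(x_i-Y_i)^2+p(x).$$
The minimizer is unique. It is $0$ if $a=0$, and otherwise the problem is strictly convex because the graph is connected.

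Let $G\sim\mathcal N(0,I_m)$ be independent of $\Theta$. With $Y_i=\Theta+\kappa\tau_iG_i$ and $x=\eta(Y;a)$, consider the system
$$\tau_i^2=\sigma^2+\mathbb E(x_i-\Theta)^2,\qquad a_i=1-\frac{\kappa}{\tau_i}\mathbb E[G_ix_i],\qquad i=1,\dots,m.\tag{5}$$

**Theorem 1.** *Under Assumption 1, for every $\gamma\ge0$ and $\mu>0$, system (5) has a unique solution $(\tau,a)\in(0,\infty)^{2m}$, and this solution is continuous in $(\gamma,\mu)$. Any solution of (3) satisfies, for every $i$,*
$$\|\hat\theta_i-\theta^*\|^2\ \to\ R_i(\gamma,\mu):=\tau_i^2-\sigma^2\quad\text{in probability.}$$

*Proof.* See Appendix A.

At $\gamma=0$, uniqueness and symmetry make $(\tau_i,a_i)$ independent of $i$. By Stein's lemma, (5) then reduces to the known LASSO equations
$$\tau^2=\sigma^2+\mathbb E\big({\rm st}(\bar Y,\vartheta)-\Theta\big)^2,\qquad a=1-\kappa_0^2\,\mathbb P(|\bar Y|>\vartheta),\qquad \vartheta=\mu/a,\tag{6}$$
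where $\bar Y=\Theta+\kappa_0\tau G_0$ and $G_0\sim\mathcal N(0,1)$. We denote the resulting risk by $R^{\rm L}(\mu)$.

### 3.2 The sign of the cost of decentralization

Fix $\mu_0>0$, let $(\tau_0,a_0,\vartheta_0)$ solve (6), and put $Y^0=\Theta\mathbf 1+\kappa\tau_0G$. The event $\{|\bar Y^0|<\vartheta_0\}$ describes the coefficients that the LASSO sets to zero. On this event let
$$u=\arg\min_{v\in\mathbb R^m}\ \tfrac12v^\top Lv-a_0v^\top Y^0+\mu_0\|v\|_1,\tag{7}$$
which exists and is almost surely unique (Appendix B). Define
$$\Gamma_i=\mathbb E\big[\Theta u_i;\ |\bar Y^0|<\vartheta_0\big],\qquad \Psi(v)=\mathbb E\Big({\rm st}\big(\Theta+\kappa_0\sqrt v\,G_0,\ \vartheta_0\sqrt v/\tau_0\big)-\Theta\Big)^2,$$
and let $\phi=\Psi'(\tau_0^2)$.

**Theorem 2.** *Under Assumption 1, $0\le\phi<1$ and $\Gamma_i>0$ for every $i$. Moreover, there is a choice $\mu(\gamma)\to\mu_0$ such that, as $\gamma\downarrow0$,*
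$$R_i(\gamma,\mu(\gamma))=R^{\rm L}(\mu_0)-2\gamma\Big(\Gamma_i+\frac{\phi}{1-\phi}\bar\Gamma\Big)+o(\gamma),\qquad i=1,\dots,m.\tag{8}$$

*Proof.* See Appendix B.

The noise that disagreement adds costs only $\mathcal O(\gamma^2)$. Meanwhile, each copy of a coefficient missed by the LASSO moves by order $\gamma$, on average in the right direction, and this gains $2\gamma\Gamma_i$. The term with $\bar\Gamma$ is a feedback effect: smaller errors lower the effective noise in all other coordinates.

**Corollary 3.** *Under Assumption 1, $R^{\rm L}$ attains its infimum on $(0,\infty)$. For every sufficiently small $\gamma>0$ there is $\mu>0$ such that*
$$\max_iR_i(\gamma,\mu)<\min_{\mu'>0}R^{\rm L}(\mu').$$

*Proof.* See Appendix C.

## 4 Statistical Guarantees for Clustered Designs

### 4.1 Minimax rate of the penalized estimator

**Theorem 4.** *For every $\rho_0<1$ there are positive constants $K_1,K_2,c_0,C_0$ with the following property. Suppose that Assumption 2 holds, $\rho\le\rho_0$, and*
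$$\delta^2:=\Big(\frac km+\frac{k^2}N\Big)\log^3d\le c_0 .\tag{9}$$
*Choose*
$$\lambda=K_1\sigma\sqrt{\frac{\log d}N},\qquad\gamma=\frac{K_2}{\zeta B}\sqrt{\frac{\log d}m}.\tag{10}$$
*Then, with probability at least $1-C_0/d$, simultaneously for all $s$-sparse $\theta^*$, every solution of (3) satisfies*
$$\frac1m\sum_{i=1}^m\|\hat\theta_i-\theta^*\|^2\le C_0\,\sigma^2\frac{s\log d}N .$$

*Proof.* See Appendix D.

On this design, the guarantee of Ji et al. (2023a) is larger by a factor of order $\zeta$. The rate in Theorem 4 is minimax for $s\ge2$. Indeed, restricting $\theta^*$ to the span of differences $e_j-e_{j'}$ over disjoint within-cluster pairs gives an isotropic model of dimension of order $d$. The lower bound of Raskutti et al. (2011) applies to it, and $s\le\sqrt d$.

### 4.2 A lower bound along the whole LASSO path

**Theorem 5.** *There are universal constants $c,C>0$ with the following property. Suppose that Assumption 2 holds, $k^2\log^3d\le cN$ and $\zeta\ge C\log^2d$. Let the nonzero entries of $\theta^*$ have magnitude at least $\sigma$, with equally many positive and negative ones in each cluster. Then, with probability at least $1-C/d-2e^{-ck}$,*
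$$\inf_{\lambda>0}\|\hat\theta^{\rm L}_\lambda-\theta^*\|^2\ge\frac{c\,\sigma^2}N\min\Big\{\frac{s\zeta}{\log d},\ \frac k\zeta\Big\}.$$

*Proof.* See Appendix E.

Substitution in the two theorems gives the separation.

**Corollary 6.** *Let $\rho\le\rho_0$ and $k=\lfloor c\sqrt N/\log^{3/2}N\rfloor$, with $c=c(\rho_0)$ small. Take $\zeta=\sqrt{k\log N}$, $N\le d\le N^2$ and any $1\le n\le k$. Let $\theta^*=\sigma(e_1-e_2)$, where features $1,2$ share a cluster. Under (10), with probability tending to one,*
$$\frac1m\sum_i\|\hat\theta_i-\theta^*\|^2\lesssim\frac{\sigma^2\log N}N,\qquad\text{whereas}\qquad\inf_{\lambda>0}\|\hat\theta_\lambda^{\rm L}-\theta^*\|^2\gtrsim\frac{\sigma^2}{N^{3/4}\log^{5/4}N}.$$

We add three comments.

**(i) Why the LASSO fails.** A large $\lambda$ biases within-cluster contrasts. A small $\lambda$ lets each irrelevant cluster fit some noise, and the LASSO concentrates that fit on a single feature. In (3), the rounded corner spreads the fit over all $B$ features, where it is harmless.

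**(ii) Computation.** The proof shows that $\gamma\max_i\|X_i\|^2/n\le1$ with high probability, so (4) converges with $\beta=\gamma/2$. Plain DGD thus reaches the minimax rate. Any method that removes the DGD bias and converges to (2) inherits Theorem 5.

**(iii) Information used.** The tuning (10) uses $\sigma$ and $\lambda_{\max}(\Sigma)$, but not the cluster memberships.

## 5 Concluding Remarks

The consensus parameter $\gamma$ is also a regularization parameter. Its best value is positive in every isotropic instance covered by Assumption 1, and on clustered designs a positive value can change the rate of estimation.

The comparison is with the LASSO, not with every centralized procedure, since a central node could simulate (3). Theorem 2 is local in $\gamma$ and does not claim that the isotropic gain is large. Theorem 4 needs a spectral gap, and I do not know whether $N^{1/4}$ is the largest possible separation.

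## Appendix

## A. Proof of Theorem 1

We use two properties of the denoiser. First, $\eta(Y;a)$ does not depend on $Y_i$ when $a_i=0$. Second,
$$\|\eta(Y;a)\|_\infty\le\|Y\|_\infty,\tag{11}$$
because clipping $x$ at $\pm\|Y\|_\infty$ increases no term of the objective.

**• Step 1: Existence and uniqueness.** For a square-integrable $\mathbb R^m$-valued function $x$ of $(\Theta,G)$, put $\tau_i(x)=(\sigma^2+\mathbb E(x_i-\Theta)^2)^{1/2}$ and
$$\mathcal A(x)=\tfrac12\sum_i\big(\tau_i(x)-\kappa\mathbb E[G_ix_i]\big)_+^2+\mathbb E\,p(x).$$
This functional is convex and lower semicontinuous. On $\{\mathcal A\le\mathcal A(0)\}$ we have $\mathbb E|x_i|\le\mathcal A(0)/\mu$. Splitting according to $|G_i|\le T$, with $T=T(\kappa)$ large, gives
$$\kappa\mathbb E[G_ix_i]\le\kappa T\mathcal A(0)/\mu+\tfrac12\|x_i\|_{L^2}.$$
Since $\tau_i(x)\ge\|x_i\|_{L^2}-\|\Theta\|_{L^2}$, this sublevel set is bounded, locally uniformly in $(\gamma,\mu)$. Hence a minimizer exists.

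Set $a_i=(1-\kappa\mathbb E[G_ix_i]/\tau_i)_+$. The first term of $\mathcal A$ has gradient $(a_i(x_i-Y_i))_i$. Therefore $x$ is a minimizer if and only if $x=\eta(Y;a)$ almost surely. If $a_i=0$, then $x$ is independent of $G_i$, which gives $a_i=1$, a contradiction. So the minimizers correspond exactly to the positive solutions of (5).

Near a minimizer all the positive parts are positive, and $\tau_i(x)$ is strictly convex in $x_i$ because $\sigma>0$. The minimizer is therefore unique.

**• Step 2: Continuity.** Along a convergent sequence of parameters $(\gamma,\mu)$, the solutions $(\tau,a)$ are bounded by Step 1. Pass to a convergent subsequence. By (11) and uniqueness of the limiting denoiser, $\eta(Y;a)$ converges pointwise. By dominated convergence the limit solves (5) with $a\ge0$. Zero entries are excluded as in Step 1, and uniqueness identifies the limit.

**• Step 3: Gaussian comparison.** We use the following result (Dhifallah and Lu, 2021; Akhtiamov et al., 2024). Let the matrices $H_i$ and the vectors $g_i,h_i$ be independent and standard Gaussian. Let $\mathcal U$ and $\mathcal V=\prod_i\mathcal V_i$ be compact, and let $\psi$ be continuous. Put
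$$\Phi=\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ \sum_iv_i^\top H_iu_i+\psi(u,v),$$
and define $\Phi'$ by replacing $v_i^\top H_iu_i$ with $\|u_i\|h_i^\top v_i-\|v_i\|g_i^\top u_i$. Then $\mathbb P(\Phi<t)\le2^m\mathbb P(\Phi'\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2^m\mathbb P(\Phi'\ge t)$.

Condition on $\theta^*$. Put $\Delta_i=\theta_i-\theta^*$, $u_i=(\Delta_i,\sigma)/\sqrt n$ and $H_i=[-X_i,\ w_i/\sigma]$. Then $f_i(\theta_i)=\max_{v_i}\{v_i^\top H_iu_i-\|v_i\|^2/2\}$. For bounded $\Delta$, the maximizers in both problems lie in a fixed ball with probability tending to one. The auxiliary objective is thus
$$A(\Delta)=\frac12\sum_i\Big(\frac{\|h_i\|}{\sqrt n}\sqrt{\sigma^2+\|\Delta_i\|^2}-\frac{g_i^\top(\Delta_i,\sigma)}{\sqrt n}\Big)_+^2+\frac1d\sum_jp(\sqrt d\,\theta^j),$$
where $\theta^j\in\mathbb R^m$ collects the agents' $j$th coordinates.

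**• Step 4: Localization.** Let $\Delta^\circ$ correspond to $\sqrt d\,\theta^j=\eta(Y^j;a)$, where $Y_i^j=\sqrt d\,\theta_j^*+\kappa\tau_ig_{ij}$. By the law of large numbers, $\|\Delta_i^\circ\|^2\to R_i$ and $A(\Delta^\circ)\to\min\mathcal A$, and the $i$th bracket tends to $a_i\tau_i>0$.

Up to $o_{\mathbb P}(1)$ in norm, the gradient of the $i$th square at $\Delta^\circ$ has entries $a_i(\Delta_{ij}^\circ-\kappa\tau_ig_{ij}/\sqrt d)$. By the definition of $\eta$, the negative of this array is a subgradient of the penalty. So $A$ has a subgradient of norm $o_{\mathbb P}(1)$ at $\Delta^\circ$.

The following holds with probability tending to one. The brackets are $\mathcal O(1)$-Lipschitz, so they exceed $a_i\tau_i/2$ on a ball of fixed radius around $\Delta^\circ$. The Hessian of $\sqrt{\sigma^2+\|\Delta_i\|^2}$ is at least $\sigma^2(\sigma^2+\|\Delta_i\|^2)^{-3/2}I$. Hence $A$ is strongly convex on that ball, with a fixed modulus. By convexity, for each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $A\ge\min\mathcal A+c_\varepsilon$ outside
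$$\mathcal O_\varepsilon=\big\{\Delta:\ \max_i\big|\|\Delta_i\|^2-R_i\big|<\varepsilon\big\}.$$

Let $\mathcal K=\{\max_i\|\Delta_i\|^2\le\max_iR_i+2\}$, intersected with the consensus subspace if $\gamma=0$. Apply the first comparison on $\mathcal K\setminus\mathcal O_\varepsilon$ and the second on $\mathcal K$. With probability tending to one, all minimizers of (3) over $\mathcal K$ lie in $\mathcal O_\varepsilon$. This set is in the relative interior of $\mathcal K$, so by convexity it contains all global minimizers. $\square$

## B. Proof of Theorem 2

**• Step 1: Choice of $\mu(\gamma)$.** Put $\alpha_0=\vartheta_0/\tau_0$ and $\varrho(t)=\mathbb E({\rm st}(t+G_0,\alpha_0/\kappa_0)-t)^2$. Then $\varrho'(t)=2t\,\mathbb P(|t+G_0|<\alpha_0/\kappa_0)$, so $0\le t\varrho'(t)\le2\varrho(t)$. Since $\Psi(v)=\kappa_0^2v\,\mathbb E\varrho(\Theta/(\kappa_0\sqrt v))$, we obtain
$$0\le\Psi'(v)\le\Psi(v)/v.$$
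It follows that $0\le\phi<1$ and that $v=\sigma^2+\Psi(v)$ has only one root.

For the solution of (5), put $v=\frac1m\sum_i\tau_i^2$, $\vartheta=\mu/\bar a$ and $\alpha(\gamma,\mu)=\vartheta/\sqrt v$. At $\gamma=0$, the value of $\alpha$ determines $\tau$ by the preceding paragraph, and then $a$ and $\mu$ by (6). Thus $\alpha(0,\cdot)$ is continuous and injective, hence strictly monotone.

By joint continuity and the intermediate value theorem, there is $\mu(\gamma)\to\mu_0$ with $\alpha(\gamma,\mu(\gamma))=\alpha_0$. We work along this curve, on which $\tau_i\to\tau_0$ and $a_i\to a_0$.

**• Step 2: Reduction to soft thresholding.** The vector $x=\eta(Y;a)$ satisfies
$$a_i(x_i-Y_i)+(Lx)_i/\gamma+\mu z_i=0,\qquad z\in\partial\|x\|_1.\tag{12}$$
Let $\Xi=1+|\Theta|+\|G\|$. By (11) and (12), $\|x_\perp\|\le C\gamma\,\Xi$.

Put $\pi_i=a_i/(m\bar a)$ and $x^\star={\rm st}(\pi^\top Y,\vartheta)$. Summing (12) gives $\pi^\top x=\pi^\top Y-\vartheta\bar z$. If all $x_i$ have the same strict sign, then $\pi^\top x=x^\star$. Otherwise $\|x\|_\infty\le C\gamma\,\Xi$ and $|x^\star|\le|\pi^\top x|$. In both cases,
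$$D:=(x-x^\star\mathbf 1)/\gamma\quad\text{satisfies}\quad\|D\|\le C\,\Xi.$$

Consequently $\tau_i^2-v=\mathcal O(\gamma)$. Stein's lemma in (5) gives
$$a_i\Big(1+\frac{\kappa^2}{m\bar a}\mathbb P(|\pi^\top Y|>\vartheta)\Big)=1+\mathcal O(\gamma),$$
so $\pi_i-1/m=\mathcal O(\gamma)$. Both families of deviations sum to zero. The variance of $\pi^\top Y-\Theta$ is therefore $\kappa^2\sum_i\pi_i^2\tau_i^2=\kappa_0^2v+\mathcal O(\gamma^2)$, and
$$R_i=\Psi(v)+2\gamma\,\mathbb E[(x^\star-\Theta)D_i]+\mathcal O(\gamma^2).\tag{13}$$

**• Step 3: The first-order term.** On $\{|\bar Y^0|>\vartheta_0\}$, all $x_i$ eventually share a strict sign. Then $\pi^\top D=0$, and (12) gives $D\to a_0L^\dagger Y_\perp^0$. This limit is centered and independent of $(\Theta,\bar Y^0)$, so it contributes nothing to (13).

On $\{|\bar Y^0|<\vartheta_0\}$, eventually $x^\star=0$ and $D=x/\gamma$. By (12), every limit point of $D$ solves (7). Two distinct solutions of (7) would differ by a multiple of $\mathbf 1$, so some solution between them would have no zero entry. Summing its optimality conditions would give $ma_0\bar Y^0\in\mu_0\mathbb Z$, a null event. Hence $D\to u$ almost surely.

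Dominated convergence now yields $R_i=\Psi(v)-2\gamma\Gamma_i+o(\gamma)$. Average over $i$ and subtract $\tau_0^2-\sigma^2=\Psi(\tau_0^2)$ to get
$$v-\tau_0^2=-2\gamma\bar\Gamma/(1-\phi)+o(\gamma).$$
This proves (8).

**• Step 4: Positivity of $\Gamma_i$.** Fix $0<y<\vartheta_0$ with $ma_0y\notin\mu_0\mathbb Z$. Let $u^\pm$ solve (7) with data $\pm y\mathbf 1+Y_\perp^0$, and let $z^\pm$ be the corresponding subgradients. Then
$$L(u^+-u^-)+\mu_0(z^+-z^-)=2a_0y\mathbf 1.$$
At any index $l$ minimizing $u_l^+-u_l^-$, the first term is nonpositive. Hence $z_l^+>z_l^-$, which forces $u_l^+\ge0\ge u_l^-$. So $u^+\ge u^-$ entrywise, and equality at $i$ implies $u_i^+=0$.

With positive probability, entry $i$ of $L^\dagger Y_\perp^0$ exceeds all the others by any prescribed margin. Since $u_\perp^+=L^\dagger(a_0Y_\perp^0-\mu_0z^+)$, a large margin makes $u_i^+$ the strict maximum of $u^+$. If then $u_i^+=0$, all other entries are negative, and
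$$0<ma_0y=\mu_0\sum_lz_l^+\le\mu_0(2-m)\le0,$$
which is impossible. Thus $u_i^+>u_i^-$ with positive probability.

By the symmetry of $Y_\perp^0$, the function $\psi_i(y)=\mathbb E[u_i\mid\bar Y^0=y]$ is odd, and $\psi_i(y)=\frac12\mathbb E(u_i^+-u_i^-)>0$. With $\varphi$ the $\mathcal N(0,\kappa_0^2\tau_0^2)$ density,
$$\Gamma_i=\int_0^{\vartheta_0}\psi_i(y)\,\mathbb E\big[\Theta\big(\varphi(y-\Theta)-\varphi(y+\Theta)\big)\big]\,dy>0,$$
because the quantity inside the expectation is positive whenever $\Theta\ne0$. $\square$

## C. Proof of Corollary 3

By Theorem 2, it suffices to prove that the infimum is attained. Let
$$\mathcal M(v,\vartheta)=\mathbb E({\rm st}(\Theta+\kappa_0\sqrt vG_0,\vartheta)-\Theta)^2.$$
The function $\inf_\vartheta\mathcal M(v,\vartheta)$ is continuous and bounded in $v$. Let $v_*$ be the least $v$ with $v\ge\sigma^2+\inf_\vartheta\mathcal M(v,\vartheta)$. Equality holds at $v_*$, and (6) gives $R^{\rm L}\ge v_*-\sigma^2$.

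Fix $v=v_*$ and rescale so that $Y=\Theta+G_0$. Let $P(\vartheta)=\mathbb P(|Y|>\vartheta)$, and let $f$ be the density of $|Y|$. Then $\partial_\vartheta\mathcal M=2(\vartheta P(\vartheta)-f(\vartheta))$, which is negative at $0$.

The function $e^{y^2/2}f(y)$ is proportional to $\mathbb E[e^{-\Theta^2/2}\cosh(\Theta y)]$, so it is log-convex and strictly increasing for $y>0$. Hence, for some $c>0$ and all large $\vartheta$,
$$\frac{P(\vartheta)}{f(\vartheta)}\ge\int_0^\infty e^{-(\vartheta-c)x-x^2/2}dx\ge\frac1{\vartheta-c}-\frac1{(\vartheta-c)^3}>\frac1\vartheta .$$
So $\mathcal M$ has a minimizer $\vartheta_*\in(0,\infty)$.

With $e={\rm st}(Y,\vartheta)-\Theta$, Stein's lemma gives $P=\mathbb E[G_0e]$. Therefore
$$\mathcal M-P=\mathbb E[e(e-G_0)]=\tfrac\vartheta2\,\partial_\vartheta\mathcal M+\mathbb E[\Theta Y;|Y|\le\vartheta].$$
The last term is nonnegative by the reflection used at the end of Appendix B, so $P\le\mathcal M$ at $\vartheta_*$.

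In the original units this reads $\kappa_0^2v_*P\le v_*-\sigma^2$. Thus $a=1-\kappa_0^2P>0$, and $\mu=a\vartheta_*$ solves (6) with $\tau^2=v_*$. $\square$

## D. Proof of Theorem 4

By scaling, take $\sigma=1$. Put
$$\ell=\log d,\qquad\epsilon=\sqrt{\ell/N},\qquad h=\gamma\sqrt{\zeta/n}=\frac{K_2\epsilon}{\sqrt\zeta B}.$$
Constants $c,C,c_1,C_1,C_2$ depend only on $\rho_0$, while $C'$ may also depend on $K_1,K_2$. We choose $c_0$ last, so that every $C'\delta$ below is as small as needed. By (9) and $d\ge N$, we have $k\epsilon\le\delta$, $m\ge\ell^3/\delta^2$ and $B\ge k/\delta^2$.

**• Step 1: Eliminating the disagreement.** Let $\hat\theta^j\in\mathbb R^m$ collect the agents' $j$th coordinates. Write $\hat\theta^j=(\theta_j^*+\nu_j)\mathbf 1+D^j$ with $D^j\perp\mathbf 1$. Put
$$t_b=\sqrt\zeta\sum_{j\in\mathcal C_b}\nu_j,\qquad\omega=(\nu,t),\qquad U=[Z,F],$$
so that $\mathbf X\nu=U\omega$. Let $\mathcal X_j\in\mathbb R^{N\times m}$ be block diagonal with blocks $X_ie_j$. The stacked residual is $r=\mathbf w-U\omega-\sum_j\mathcal X_jD^j$.

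The optimality conditions are $\mathcal X_j^\top r/n=LD^j/\gamma+\lambda z^j$, with $z^j\in\partial\|\hat\theta^j\|_1$. Writing $\bar z_j$ for the average of $z^j$, they give, for $j\in\mathcal C_b$,
$$\lambda\bar z_j=(Z_j+\sqrt\zeta F_b)^\top r/N,\qquad D^j=\gamma L^\dagger(\mathcal X_j^\top r/n-\lambda z^j).\tag{14}$$
Substituting the second identity into the residual yields
$$r=Q(\mathbf w-U\omega+\chi),\tag{15}$$
where
$$Q=(I+M)^{-1},\qquad M=\frac\gamma n\sum_j\mathcal X_jL^\dagger\mathcal X_j^\top,\qquad\chi=\gamma\lambda\sum_j\mathcal X_jL^\dagger z^j.$$
Define $Q_b$ like $Q$, with cluster $b$ omitted from $M$. Put $q_b={\rm tr}\,Q_b/N$ and $g^j=\mathcal X_j^\top\mathbf w/n$.

**• Step 2: A good event.** With probability at least $1-C/d$, the following hold for all indices.

- **(a)** $\|X_i\|^2\le C\ell\zeta B(n+k)$, $\ \|X_ie_j\|^2\le C\ell\zeta n$, and $\|U_p\|^2\le2N$ for every column $U_p$ of $U$.
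- **(b)** The entries of $U^\top U/N-I$ and of $U^\top Q\mathbf w/N$ are at most $C\epsilon$ in absolute value. If $U_p$ is $F_b$ or some $Z_j$ with $j\in\mathcal C_b$, then $|U_p^\top Q_bU_{p'}/N-q_b1_{p=p'}|\le C\epsilon$.
- **(c)** $|g^j|_2\le C\sqrt{\zeta/n}$ and $|L^\dagger g^j|_1\ge c\sqrt{\zeta/n}$.

These follow from standard inequalities (Vershynin, 2018) and union bounds. Item (a) uses the Gaussian operator norm bound. For (b), note that $0\preceq Q,Q_b\preceq I$, that $\mathbf w$ is independent of $(U,Q)$, and that $U_p$ is independent of $Q_b$ and the other columns jointly. Gaussian tails handle the bilinear terms, and the Hanson–Wright inequality handles $p=p'$.

For (c), the entries of $\sqrt{n/(1+\zeta)}\,g^j$ are i.i.d., symmetric and uniformly subexponential, with unit variance. Truncating at $C\ell$ and applying Bernstein's inequality to their squares gives the upper bound, since $m\ge\ell^3/\delta^2$. For the lower bound, $\|L\|_{1\to1}\le2$ gives $2|L^\dagger g^j|_1\ge|g^j|_1-|\bar g^j|$, and Bernstein's inequality applies to both terms.

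The rest of the proof is deterministic. By (a), $\gamma\max_i\|X_i\|^2/n\le C'\delta$, so $\|M\|\le1$. The terms of $M$ from one cluster have total norm at most $C\gamma B\ell\zeta$. Hence
$$\tfrac12I\preceq Q\preceq Q_b\preceq I,\qquad\|Q-Q_b\|\le C'\delta/\sqrt k.\tag{16}$$
For any vectors $v^j\in\mathbb R^m$, (a) also gives
$$\frac1N\Big\|\gamma\sum_j\mathcal X_jL^\dagger v^j\Big\|^2\le C\gamma^2\ell\zeta B\Big(1+\frac kn\Big)d\,\max_j|v^j|_2^2\le\frac{C'\delta^2}{\ell\zeta}\max_j|v^j|_2^2 .$$
Taking $v^j=\lambda z^j$ and $v^j=g^j$, we obtain
$$\|\chi\|/\sqrt N\le\epsilon,\qquad(\|\chi\|+\|M\mathbf w\|)/\sqrt N\le C'\delta/\sqrt{n\ell}.$$

Put $\mathcal E=\|U\omega\|/\sqrt N$. Since $I-Q=QM$, (15) gives $\|\mathbf w-r\|/\sqrt N\le\mathcal E+C'\delta/\sqrt{n\ell}$. By (14) and (a),
$$|D^j-\gamma L^\dagger g^j|_2\le C\gamma\Big(\sqrt{\ell\zeta}\,\frac{\|\mathbf w-r\|}{\sqrt N}+\lambda\Big)\le C'\delta h\Big(1+\frac{\mathcal E}{\epsilon\sqrt k}\Big).\tag{17}$$

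**• Step 3: The rounded corner.** For $j\notin\mathcal S$,
$$|\hat\theta^j|_1=\tfrac1m(z^j)^\top\hat\theta^j=\bar z_j\nu_j+\tfrac1m(z_\perp^j)^\top D^j .$$
We have $|z_\perp^j|_2^2\le1-\bar z_j^2$ and $|\hat\theta^j|_1\ge\max\{|\nu_j|,|D^j|_1/2\}$. Therefore
$$\bar z_j\nu_j\ge\max\big\{|\nu_j|,\tfrac12|D^j|_1\big\}-\sqrt{1-\bar z_j^2}\;|D^j|_2,\qquad j\notin\mathcal S.\tag{18}$$
Using $|\bar z_j|\le1$ on $\mathcal S$, it follows that for every set $J$ of features,
$$\sum_{j\in J}\bar z_j\nu_j\ge\|\nu_J\|_1-2\|\nu_{J\cap\mathcal S}\|_1-\sum_{j\in J}|D^j|_2 .\tag{19}$$

**• Step 4: A crude bound, and decoupling of the clusters.** By (14)–(16) and (b),
$$\lambda\sum_j\bar z_j\nu_j=(U\omega)^\top r/N\le C\epsilon\|\omega\|_1-\mathcal E^2/2 .$$
By (c) and (17), $\sum_j|D^j|_2\le C'(k\epsilon+\sqrt k\,\mathcal E)$. Also $\|\nu_{\mathcal S}\|_1+\|t\|_1\le2\sqrt k\|\omega\|$. For $K_1$ large, (19) and Young's inequality give
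$$\mathcal E^2+\epsilon\|\omega\|_1\le C'\big(\epsilon\sqrt k\,\|\omega\|+k\epsilon^2\big).$$
On the other hand, (b) gives $\|\omega\|^2\le\mathcal E^2+C\epsilon\|\omega\|_1^2$. Since $k\epsilon\le\delta$, these two inequalities imply
$$\|\omega\|+\mathcal E\le C'\epsilon\sqrt k,\qquad\|\omega\|_1\le C'k\epsilon\le1 .$$

Now (c) and (17) yield
$$|D^j|_2\le C_1h,\qquad|D^j|_1\ge4c_1h.\tag{20}$$
For a column $U_p$ of cluster $b$, write
$$U_p^\top r=U_p^\top Q(\mathbf w+\chi)-U_p^\top Q_bU\omega-U_p^\top(Q-Q_b)U\omega .$$
By (a), (b) and (16),
$$|U_p^\top r/N+q_b\omega_p|\le C\epsilon(1+\|\omega\|_1)+C'\delta\,\mathcal E/\sqrt k\le C_2\epsilon.$$
So (14) becomes, for $j\in\mathcal C_b$,
$$\lambda\bar z_j=H_b-q_b\nu_j+\xi_j,\qquad H_b=\sqrt\zeta\,(\xi_b'-q_bt_b),\qquad|\xi_j|,|\xi'_b|\le C_2\epsilon.\tag{21}$$

The constants $c_1,C_1,C_2$ do not depend on $K_1,K_2$. Fix $\varkappa\in(0,1/2)$ with $2\sqrt\varkappa\,C_1\le c_1$. Require $K_1\ge2(1+C_2)/\varkappa$, and set $K_2=2C_2/c_1$.

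**• Step 5: Clusters without signal.** Let $\mathcal C_b\cap\mathcal S=\emptyset$. We claim that $|H_b|<(1-\varkappa)\lambda$. By symmetry it suffices to exclude $H_b\ge(1-\varkappa)\lambda$, so suppose that this inequality holds.

Note that $c_1h\le\epsilon$, because $B\ge\delta^{-2}$. If some $j\in\mathcal C_b$ had $\nu_j<c_1h$, then (21) would give $\bar z_j\ge1-2\varkappa$. By (18) and (20), this forces $\bar z_j\nu_j\ge2c_1h-c_1h$, contradicting $\nu_j<c_1h$.

Thus $\nu_j\ge c_1h$ throughout the cluster, and $t_b\ge\sqrt\zeta Bc_1h=2C_2\epsilon$. As $q_b\ge1/2$, (21) gives $H_b\le0$. This contradiction proves the claim.

By (18), (20) and (21), each $j\in\mathcal C_b$ now satisfies
$$\lambda(|\nu_j|-C_1h)\le\lambda\bar z_j\nu_j\le(1-\varkappa/2)\lambda|\nu_j|.$$
Hence $|\nu_j|\le2C_1h/\varkappa$.

**• Step 6: Clusters with signal.** Let $s_b=|\mathcal C_b\cap\mathcal S|\ge1$. Multiply (21) by $\nu_j$ and sum over the cluster:
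$$\lambda\sum_{j\in\mathcal C_b}\bar z_j\nu_j+q_b\|\nu_{\mathcal C_b}\|^2=(\xi_b'-q_bt_b)t_b+\sum_{j\in\mathcal C_b}\xi_j\nu_j\le C\epsilon^2+\lambda\|\nu_{\mathcal C_b}\|_1 .$$
By (19), (20) and $Bh\le K_2\epsilon$, we get $\frac12\|\nu_{\mathcal C_b}\|^2\le2\lambda\sqrt{s_b}\|\nu_{\mathcal C_b}\|+C'\epsilon^2$. So $\|\nu_{\mathcal C_b}\|^2\le C's_b\epsilon^2$.

Combining Steps 5 and 6,
$$\frac1m\sum_i\|\hat\theta_i-\theta^*\|^2=\|\nu\|^2+\sum_j|D^j|_2^2\le C's\epsilon^2+Cdh^2 .$$
Finally, $dh^2=K_2^2\epsilon^2k/(\zeta B)\le C'\epsilon^2$. $\square$

## E. Proof of Theorem 5

Take $\sigma=1$ and $\nu=\hat\theta^{\rm L}_\lambda-\theta^*$. Define $\ell,\epsilon,t,U$ as in Appendix D, and let $r=\mathbf w-Z\nu-Ft$. The optimality conditions are
$$\lambda z_j=(Z_j+\sqrt\zeta F_b)^\top r/N\quad(j\in\mathcal C_b),\qquad z\in\partial\|\hat\theta_\lambda^{\rm L}\|_1 .\tag{22}$$
Let $\alpha$ be a small universal constant; the constants $C$ below do not depend on it. Choose the constants in the hypotheses so that $k\epsilon\ell\le\alpha$ and $\ell^2\le\alpha^2\zeta$.

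**• Step 1: A good event.** Since $\mathbf X$ has a density, almost surely the LASSO solution is unique and has at most $N$ nonzero entries, for all $\lambda>0$ (Tibshirani, 2013). With the stated probability, standard Gaussian bounds give the following.

- The entries of $U^\top U/N-I$ and of $U^\top\mathbf w/N$ are at most $C\epsilon$ in absolute value.
- $\|Z_J\|^2\le CN\ell$ for all $|J|\le2N$.
- $N/2\le\|\mathbf w\|^2\le2N$ and $\|F^\top\mathbf w/N\|\le C\sqrt{k/N}$.

In particular, $\|Z\nu\|\le C\sqrt{N\ell}\,\|\nu\|$. By Gershgorin's theorem, any $2k$ columns of $U$ have operator norm at most $\sqrt{2N}$. Therefore, for $|J|\le2k$,
$$\|Z_J^\top(\mathbf w-r)\|/N\le C\sqrt\ell\,\|\nu\|+C\epsilon\sqrt{|J|k}\,\|t\|.\tag{23}$$

Call a cluster *regular* if it contains no signal, $F_b^\top\mathbf w\ge\|\mathbf w\|$, and its largest score $Z_j^\top\mathbf w$ exceeds the second largest by at least $\|\mathbf w\|/\sqrt\ell$.

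Let $T$ be the maximum of $B$ independent standard normals. Shifting the largest one by $x$ shows that the gap between the top two exceeds $x$ with probability $\mathbb Ee^{-xT-x^2/2}$. By Jensen's inequality this is at least $e^{-x\sqrt{2\log B}-x^2/2}$.

So, given $\mathbf w$, the signal-free clusters are independently regular with probability at least $0.02$. There are at least $k/2$ of them. We add to the good event that at least $k/200$ clusters are regular.

Now suppose, for contradiction, that some $\lambda>0$ has
$$N\|\nu\|^2\le\alpha^2\min\{s\zeta/\ell,\ k/\zeta\}.\tag{24}$$
This implies $\sqrt\ell\,\|\nu\|\le\alpha\sqrt{k/(N\ell)}$ and $\|\nu\|<1$.

**• Step 2: The penalty is too small to suppress the clusters.** Since $\|\nu\|<1$, we have $z_j={\rm sign}(\theta_j^*)$ on $\mathcal S$. Sum (22) over $\mathcal S$ with these signs. The terms in $F_b$ cancel, so (23) and (24) give
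$$\lambda\le C\epsilon+C\sqrt{\ell/s}\,\|\nu\|+C\epsilon\sqrt k\,\|t\|\le C\alpha\sqrt{\zeta/N}+C\epsilon\sqrt k\,\|t\|.$$
Next, apply (22) and (23) to a set containing one feature from each cluster. This gives
$$\|F^\top r\|/N\le C\alpha\sqrt{k/N}+Ck\epsilon\|t\|.$$
Also,
$$t-F^\top\mathbf w/N=-F^\top r/N-F^\top Z\nu/N-(F^\top F/N-I)t .$$
The last two terms have norms at most $C\sqrt\ell\|\nu\|$ and $Ck\epsilon\|t\|$. As $k\epsilon\le\alpha$, we conclude that
$$\|t\|\le C\sqrt{k/N},\qquad\|t-F^\top\mathbf w/N\|\le C\alpha\sqrt{k/N}.$$
A regular cluster has $F_b^\top\mathbf w/N\ge1/\sqrt{2N}$. Hence all but $C\alpha^2k$ regular clusters satisfy $t_b\ge1/(2\sqrt N)$.

**• Step 3: The fit is concentrated.** Let $j$ have the top score in a regular cluster, and suppose that $\nu_{j'}>0$ for another feature $j'$ of that cluster. Then $z_{j'}=1\ge z_j$, so (22) gives $(Z_j-Z_{j'})^\top r\le0$. Thus
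$$(Z_j-Z_{j'})^\top(\mathbf w-r)/N\ge1/\sqrt{2N\ell}.$$
If this happens in $k'$ clusters, (23) applied to the $2k'$ features involved gives
$$\sqrt{k'/(4N\ell)}\le C\sqrt\ell\,\|\nu\|+Ck\epsilon\|t\|\le C\alpha\sqrt{k/(N\ell)}.$$
So $k'\le C\alpha^2k$.

For small $\alpha$, at least $k/400$ regular clusters therefore have $t_b\ge1/(2\sqrt N)$ and only one positive coefficient. That coefficient is at least $t_b/\sqrt\zeta$. Hence $N\|\nu\|^2\ge k/(1600\,\zeta)$, which contradicts (24) when $\alpha<1/40$. $\square$
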